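# Stochastic Variational Inequalities with Lipschitz $P_0$-Functions: Global Convergence and the Optimal Sample Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for stochastic variational inequality problems (SVIP) relies largely on monotonicity or on conditions of Minty type, whereas deterministic complementarity theory covers the wider class of $P_0$-functions. We study SVIP with a Lipschitz $P_0$-function on a product of closed convex sets, given only unbiased samples of its values under a second moment bound. Two methods are proposed. The first is a regularized projection method with one time scale per block. It converges almost surely to the solution set whenever that set is nonempty and bounded. The second is a cutting method. On a bounded box of any fixed dimension, it reaches residual $\varepsilon$ with $\varepsilon^{-2-o(1)}$ samples, and the exponent 2 is optimal.

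**Keywords:** Stochastic variational inequalities, stochastic complementarity problems, $P_0$-functions, stochastic approximation, sample complexity.

## 1 Introduction

Let $\mathcal Y\subseteq\mathbb R^n$ be closed and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ for a random variate $\xi$. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal Y$ such that

$$(y-x)^TF(x)\ge 0,\qquad \forall y\in\mathcal Y. \tag{1.1}$$

The choice $\mathcal Y=\mathbb R^n_+$ gives the stochastic nonlinear complementarity problem (SNCP)

$$0\le x\perp F(x)\ge 0. \tag{1.2}$$

We suppose that $F$ is accessible only through simulation. A *sample* is a value $f(x,\xi)$ at a point $x$ of our choice, with a new independent $\xi$ each time.

Jiang and Xu [16] gave a systematic treatment of stochastic approximation (SA) for these problems. Besides projection methods, they proposed derivative-free methods based on the D-gap and Fischer-Burmeister functions. Each of their convergence theorems needs some form of monotonicity.

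In the deterministic case, however, a main attraction of the Fischer-Burmeister reformulation is that it goes beyond monotonicity. If $F$ is a continuously differentiable $P_0$-function, every stationary point of the merit function solves the complementarity problem [9]. The same class is the natural setting for regularization methods [7, 8]. Its definition [24] asks only that, for any two distinct points, $F$ behave monotonically in *one* of the coordinates in which they differ. That coordinate may depend on the points.

This raises two questions. Can SA solve stochastic $P_0$ problems? If so, does the loss of monotonicity increase the order of the number of samples needed?

We obtain three results. An $\varepsilon$-solution is a feasible point at which $-F$ lies within $\varepsilon$ of the normal cone.

(a) Let $\mathcal Y$ be a product of closed convex sets and $F$ a Lipschitz $P_0$-function. We add a vanishing Tikhonov term to the projection method and give each block its own time scale. The iterates converge almost surely to the solution set if that set is nonempty and bounded (Theorem 3.1). The method uses one sample per iteration, and its parameters depend only on the number of blocks.

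(b) Let $\mathcal Y$ be the unit cube, $F$ an $L$-Lipschitz $P_0$-function, and the variance of each sampled component at most $\sigma^2$. For fixed $n$ and a fixed confidence level, an $\varepsilon$-solution can be found with

$$\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\exp\Big(O\big(\sqrt{\ln(L/\varepsilon)}\big)\Big)$$

samples as $\varepsilon\to0$ (Theorem 4.1). The exponent 2 cannot be lowered (Theorem 4.2). This is our main result: in fixed dimension, solving a $P_0$ problem has the same sample exponent as estimating one expected value.

(c) For small $\varepsilon$, the exponent 2 extends to SNCP with a nonempty solution set inside a known ball. It extends to general product sets if, in addition, $F$ is a Lipschitz $P_0$-function that can be sampled on all of $\mathbb R^n$ (Corollary 5.1). For uniform $P$-functions on a bounded box, the distance to the solution decreases like the inverse square root of the number of samples (Corollary 5.2).

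Much is known in the monotone case. Optimal rates for the gap function are given in [18], and almost sure convergence of regularized SA in [21]. For the residual, $\varepsilon^{-2}$ up to logarithmic factors was attained in [4] for unconstrained minimax problems, and by Ji, Lan and Zhu [15] for general monotone problems. These bounds are free of the dimension, and on monotone problems they are better than ours.

Work beyond monotonicity assumes, for instance, pseudomonotonicity [14], a weak Minty solution [1, 6], or a contractive proximal best response [22]. Such assumptions do not cover the $P_0$ class; see Examples 2.1 and 3.1. Some structure is necessary. For general Lipschitz functions, deterministic methods need on the order of $(L/\varepsilon)^{n-2}$ evaluations even without noise [13]. To our knowledge, neither (a) nor a bound whose exponent is independent of $n$ was known for Lipschitz $P_0$-functions.

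Both methods borrow ideas. Separated time scales were used by Fisher and Fuller [11] to stabilize matrices and by Borkar [3] in SA. Leslie and Collins [23] gave each player its own time scale and proved convergence of smoothed learning in particular finite games, including the one in Example 3.1.

The cutting method uses recursion on slices, as in [10, 27], and the volume of a set of candidates, as in [5]. It accumulates regularizers, as in [2, 4, 15]. Its choice of dividing points by a fixed point theorem is in the spirit of [19, 28]. What is new is the use of staircase regularizers, adapted to the candidates, to obtain valid cuts from inexact solutions of slices.

Section 2 contains definitions and preliminary results. Sections 3 and 4 present the two methods, and Section 5 derives the consequences in (c). Applications follow in Section 6 and open questions in Section 7.

## 2 Definitions and preliminaries

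We split $x\in\mathbb R^n$ into $m$ blocks $x_i\in\mathbb R^{n_i}$, and split $F$ in the same way. We assume

$$\mathcal Y=\mathcal Y_1\times\cdots\times\mathcal Y_m,$$

where each $\mathcal Y_i$ is nonempty, closed and convex. Then (1.1) holds if and only if the corresponding inequality holds in each block. We write $\mathrm{VI}(\mathcal Y,F)$ for this problem and $\mathcal S$ for its solution set.

The Euclidean norm is $|\cdot|$ and the Euclidean projection is $\Pi$. We put $\|x\|=\max_i|x_i|$, and Lipschitz constants refer to this norm. On a box we take $m=n$, so that $\|\cdot\|$ is the maximum norm.

**Definition 2.1 ([8, 24])** *$F$ is a $P_0$-function on $\mathcal Y$ if for all distinct $x,y\in\mathcal Y$ there is a block $i$ such that*

$$x_i\ne y_i\qquad\text{and}\qquad (x_i-y_i)^T(F_i(x)-F_i(y))\ge0 .$$

*It is a uniform $P$-function with modulus $\mu>0$ if $\max_i\,(x_i-y_i)^T(F_i(x)-F_i(y))\ge\mu\|x-y\|^2$ for all $x,y\in\mathcal Y$.*

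**Definition 2.2** *A point $x\in\mathcal Y$ is an $\varepsilon$-solution if $\|F(x)+v\|\le\varepsilon$ for some $v$ in the normal cone of $\mathcal Y$ at $x$.*

On a box, this says that $F_i(x)\le\varepsilon$ unless $x_i$ is at its lower bound, and $F_i(x)\ge-\varepsilon$ unless $x_i$ is at its upper bound.

**Remark 2.1** The following facts are immediate from Definition 2.1.

(a) A monotone function is $P_0$ for every partition. A function that is $P_0$ for some partition is $P_0$ for the partition into single coordinates.

(b) The $P_0$ property survives fixing some blocks of $x$ and deleting the same blocks of $F$.

(c) It survives adding to each $F_i$ a monotone function of $x_i$ alone.

**Example 2.1** Let $F(x)=(x_1^3,\ x_1+x_2^3)$ on $[-1,1]^2$. This is a $P_0$-function: use $i=1$ if $x_1\neq y_1$, and $i=2$ otherwise. The unique solution is $x^*=0$. At $x=(-2t^3,t)$,

$$F(x)^T(x-x^*)=16t^{12}-t^4,\qquad |F(x)|^2=t^6+64t^{18}.$$

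The ratio of these quantities tends to $-\infty$ as $t\to0$. Hence condition (e′) of [16] and pseudomonotonicity both fail. The weak Minty condition, which bounds this ratio from below, fails for every value of its parameter.

We use the $P_0$ property mostly in the following form, which disregards blocks in which two points almost agree.

**Lemma 2.1** *Let $F$ be an $L$-Lipschitz $P_0$-function on $\mathcal Y$. Let $x,y\in\mathcal Y$ and $0\le h<\|x-y\|$. Then some block $i$ satisfies*

$$|x_i-y_i|>h\qquad\text{and}\qquad (x_i-y_i)^T(F_i(x)-F_i(y))\ge-Lh|x_i-y_i|.$$

**Proof.** Obtain $y'\in\mathcal Y$ from $y$ by replacing $y_j$ with $x_j$ whenever $|x_j-y_j|\le h$. Then $y'\ne x$ and $\|F(y')-F(y)\|\le Lh$. Apply Definition 2.1 to $x$ and $y'$. ∎

The next proposition concerns Tikhonov regularization. Its qualitative content is known [7, 8], but we need the explicit constant. A proof is given in the appendix.

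**Proposition 2.1** *Let $F$ be an $L$-Lipschitz $P_0$-function on $\mathcal Y$, with $L\ge1$. For $0<\rho\le1$, put $\kappa=\kappa(\rho)=(2L/\rho)^m$.*

*(a) For every $v\in\mathbb R^n$, the problem $\mathrm{VI}(\mathcal Y,F+\rho I+v)$ has a unique solution $x(\rho,v)$, and*

$$\|x(\rho,v)-x(\rho,v')\|\le(\kappa/L)\|v-v'\|.$$

*The point $x(\rho):=x(\rho,0)$ satisfies $\|x(\rho)\|\le C\kappa$, with $C$ independent of $\rho$.*

*(b) Suppose that $\mathcal S$ is nonempty and contained in $\{x:\|x\|<R\}$. Put $\mathcal Y_R=\{x\in\mathcal Y:\|x\|\le R\}$. Then $\mathrm{VI}(\mathcal Y_R,F)$ has solution set $\mathcal S$, and $\operatorname{dist}(x(\rho),\mathcal S)\to0$ as $\rho\to0$.*

We also need two classical results.

**Lemma 2.2 (Robbins-Siegmund [26])** *Let $U_k,p_k,q_k$ be nonnegative random variables adapted to a filtration $\{\mathcal F_k\}$. Suppose that $\mathbb E[U_{k+1}|\mathcal F_k]\le U_k-p_k+q_k$ and $\sum q_k<\infty$ almost surely. Then, almost surely, $U_k$ converges and $\sum p_k<\infty$.*

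**Lemma 2.3 (Poincaré-Miranda)** *Let $\Psi:[0,1]^N\to\mathbb R^N$ be continuous. Suppose that, for every $i$, $\Psi_i(x)\le0$ when $x_i=0$ and $\Psi_i(x)\ge0$ when $x_i=1$. Then $\Psi$ has a zero.*

## 3 A Stochastic Approximation Method Based on Projections and Time Scales

Starting from a given $x^1\in\mathcal Y$, we consider the scheme

$$x_i^{k+1}=\Pi_{\mathcal Y_i}\big[x_i^k-a_{i,k}\big(F_i(x^k)+\omega_i^k+\rho_kx_i^k\big)\big],\qquad i=1,\dots,m, \tag{3.1}$$

where $F(x^k)+\omega^k$ is one sample at $x^k$. The parameters are

$$a_{i,k}=k^{-1+3^{-i}},\qquad \rho_k=k^{-\beta},\qquad \beta=\frac{3^{-m}}{6m+4}. \tag{3.2}$$

All blocks move simultaneously, and block $i$ needs only its own component of the sample. The blocks may be numbered in any order. Let $\mathcal F_k$ be generated by the samples taken before iteration $k$.

**Assumption 3.1** *(a) $F$ is a Lipschitz $P_0$-function on $\mathcal Y$; (b) $\mathbb E[\omega^k|\mathcal F_k]=0$; (c) $\mathbb E[\|\omega^k\|^2|\mathcal F_k]\le\sigma^2(1+\|x^k\|^2)$ for some constant $\sigma$.*

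We take the Lipschitz constant $L$ to be at least 1. The following example shows that the projection method of [16], with a fixed diagonal metric, does not suffice under this assumption.

**Example 3.1** Jordan's three-player game [12, 17] corresponds to $\mathcal Y=[0,1]^3$ and

$$F(x)=(1-2x_2,\ 1-2x_3,\ 2x_1-1).$$

Its unique solution is $x^*=(\frac12,\frac12,\frac12)$. To check the $P_0$ property, let $d=x-y\ne0$ and consider the products $-2d_1d_2$, $-2d_2d_3$ and $2d_3d_1$. If no $d_i$ vanishes, their product is positive, so one of them is positive. Otherwise some $d_i\ne0$ is followed cyclically by a zero, and the $i$th product is zero.

Now consider $x^{k+1}=\Pi_{\mathcal Y}[x^k-a_kD^{-1}(F(x^k)+\omega^k)]$. Here $D$ is any positive diagonal matrix, $a_k>0$ are any preset stepsizes, and the $\omega^k$ are independent standard Gaussian vectors. With $J$ the Jacobian of $F$, the eigenvalues of $D^{-1}J$ are the cube roots of a positive number. So one eigenvalue $\lambda$ has negative real part. Let $w$ be a corresponding left eigenvector and put $\zeta_k=w^T(x^k-x^*)$.

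If $x^k\to x^*$, the projection is inactive from some $k_0$ on, and

$$\zeta_{k+1}=(1-a_k\lambda)\zeta_k-a_kw^TD^{-1}\omega^k,\qquad |1-a_k\lambda|>1 .$$

Fix $k_0$ and all the errors except $\omega^{k_0}$. At most one value of $w^TD^{-1}\omega^{k_0}$ makes this linear recursion tend to zero. Hence $x^k\to x^*$ has probability zero.

To analyze (3.1), we compare $x$ with a chain of partial solutions. For $0\le i\le m$ and $x\in\mathcal Y$, define $S^i(x,\rho)\in\mathcal Y$ as follows. It agrees with $x$ in the blocks $j>i$. Its first $i$ blocks solve the variational inequality for $F+\rho I$ with those later blocks held fixed. This is well defined by Remark 2.1(b) and Proposition 2.1(a). Note that $S^0(x,\rho)=x$ and $S^m(x,\rho)=x(\rho)$. Put

$$e_i=e_i(x,\rho)=x_i-S^i_i(x,\rho).$$

**Lemma 3.1** *Under Assumption 3.1(a), for $x,x'\in\mathcal Y$, $\rho,\rho'\in(0,1]$, $1\le i\le m$ and $\kappa=\kappa(\rho)$,*

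$$\|S^i(x,\rho)-S^i(x',\rho')\|\le\kappa\Big(\max_{j>i}|x_j-x'_j|+|\rho-\rho'|\,\|S^i(x',\rho')\|\Big), \tag{3.3}$$

$$\|x-S^i(x,\rho)\|\le\kappa\sum_{j\le i}|e_j|, \tag{3.4}$$

$$e_i^T(F_i(x)+\rho x_i)\ge\rho|e_i|^2-L\kappa|e_i|\sum_{j<i}|e_j|. \tag{3.5}$$

*An empty maximum is taken to be zero.*

**Proof.** The first $i$ blocks of $S^i(x',\rho')$ solve the problem that defines $S^i(x,\rho)$, shifted by a constant vector of norm at most

$$L\max_{j>i}|x_j-x_j'|+|\rho-\rho'|\,\|S^i(x',\rho')\|.$$

Proposition 2.1(a) gives (3.3).

Write $y=S^{i-1}(x,\rho)$ and $w=S^i(x,\rho)$. By uniqueness, $w=S^{i-1}(w,\rho)$. Among the blocks $j\ge i$, the points $x$ and $w$ differ only in block $i$, by $e_i$. The estimate (3.3), which holds trivially for index 0, therefore gives $\|y-w\|\le\kappa|e_i|$. Summing along the chain proves (3.4).

For (3.5), we may assume $e_i=y_i-w_i\ne0$. In each block $j<i$, both $y$ and $w$ satisfy the regularized variational inequality. Adding the two inequalities gives

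$$(y_j-w_j)^T(F_j(y)-F_j(w))\le-\rho|y_j-w_j|^2 .$$

In the blocks $j>i$ the two points agree. So the block supplied by Definition 2.1 must be $i$, and $e_i^T(F_i(y)-F_i(w))\ge0$. Also $e_i^T(F_i(w)+\rho w_i)\ge0$, by the definition of $w$. Hence

$$e_i^T(F_i(y)+\rho x_i)\ge\rho|e_i|^2.$$

Finally, (3.4) gives $|F_i(x)-F_i(y)|\le L\kappa\sum_{j<i}|e_j|$. ∎

Inequality (3.5) is an acute angle condition for block $i$, with an error that comes only from faster blocks.

**Theorem 3.1** *Let $\{x^k\}$ be generated by (3.1) and (3.2), and let Assumption 3.1 hold.*

*(a) Almost surely, $\|x^k-x(\rho_k)\|=o(\rho_k)$.*

*(b) If $\mathcal S$ is nonempty and bounded, then almost surely*

$$\operatorname{dist}(x^k,\mathcal S)\to0\qquad\text{and}\qquad \|x^k-\Pi_{\mathcal Y}[x^k-F(x^k)]\|=O(k^{-\beta}).$$

*In particular, if the solution is unique, $x^k$ converges to it almost surely.*

**Proof.** Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$, $\rho=\rho_k$, $\kappa=\kappa(\rho_k)$, $a_i=a_{i,k}$ and $a_{m+1}=1/k$. Put $e_i^k=e_i(x^k,\rho_k)$ and $V_k=\sum_i|e_i^k|^2$. The letter $C$ denotes deterministic constants independent of $k$.

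By (3.4) and Proposition 2.1(a), the squared norms of $x^k$ and of all the $S^i(x^k,\rho)$ are at most $C\kappa^2(1+V_k)$. Assumption 3.1 then gives

$$\mathbb E_k\|F(x^k)+\omega^k+\rho x^k\|^2\le C\kappa^2(1+V_k). \tag{3.6}$$

Let $w_i=S_i^i(x^k,\rho)$, which lies in $\mathcal Y_i$. We use nonexpansiveness of the projection, (3.5), (3.6) and Young's inequality to obtain

$$\mathbb E_k|x_i^{k+1}-w_i|^2\le(1-a_i\rho)|e_i^k|^2+C\frac{a_i\kappa^2}{\rho}\sum_{j<i}|e_j^k|^2+Ca_i^2\kappa^2(1+V_k).$$

The target $w_i$ moves slowly. Indeed, the blocks $j>i$ have stepsizes at most $a_{i+1}$. Moreover, $\rho_k-\rho_{k+1}\le a_{i+1}$ and $\kappa(\rho_{k+1})\le C\kappa$. So (3.3) and (3.6) give

$$\mathbb E_k|S_i^i(x^{k+1},\rho_{k+1})-w_i|^2\le C\kappa^4a_{i+1}^2(1+V_k).$$

Combine the last two bounds using $|s+t|^2\le(1+\zeta)|s|^2+(1+1/\zeta)|t|^2$ with $\zeta=a_i\rho/4$. This yields

$$\mathbb E_k|e_i^{k+1}|^2\le\Big(1-\frac34a_i\rho\Big)|e_i^k|^2+C\frac{a_i\kappa^2}{\rho}\sum_{j<i}|e_j^k|^2+C\frac{\kappa^4}{\rho}\Big(a_i^2+\frac{a_{i+1}^2}{a_i}\Big)(1+V_k). \tag{3.7}$$

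Put $\gamma=3^{-m}=(6m+4)\beta$. By (3.2), both $a_i^2$ and $a_{i+1}^2/a_i$ are at most $k^{-1-\gamma}$. For $j<i$ we have $a_i/a_j\le k^{-2\gamma}$, and so

$$\frac{a_i\kappa^2/\rho}{a_j\rho}\le Ck^{-2\gamma+(2m+2)\beta}\to0 .$$

When we sum (3.7) over $i$, the middle terms are therefore absorbed for all large $k$, and

$$\mathbb E_kV_{k+1}\le\Big(1-\frac12k^{-1+\gamma-\beta}\Big)V_k+Ck^{-1-(2m+3)\beta}(1+V_k).$$

Let $U_k=k^{(2m+2)\beta}V_k$. Since $\gamma>\beta$ and $(2m+2)\beta\le1$, for all large $k$,

$$\mathbb E_kU_{k+1}\le U_k-U_k/k+Ck^{-1-\beta}.$$

By Lemma 2.2, almost surely $U_k$ converges and $\sum U_k/k<\infty$. Hence $U_k\to0$. By (3.4), $\|x^k-x(\rho_k)\|^2\le C\rho_k^2U_k$, which proves (a).

For (b), Proposition 2.1(b) shows that $x(\rho_k)$ is bounded and approaches $\mathcal S$. The map $x\mapsto x-\Pi_{\mathcal Y}[x-F(x)]$ is Lipschitz, and its norm at $x(\rho_k)$ is at most $\rho_k\|x(\rho_k)\|$. Both claims now follow from (a). ∎

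## 4 A Cutting Method Based on Staircase Regularization

The rate in Theorem 3.1 is slow. We have not optimized it, and the next example shows why following the Tikhonov trajectory is inherently expensive.

**Example 4.1** Let $F(x)=(c,x_1,\dots,x_{n-1})$ on $[-1,1]^n$, with $c$ unknown. This is a $P_0$-function, as one sees from the first coordinate in which two points differ. For $|c|\le\rho^n$, the last coordinate of $x(\rho)$ is $(-1)^nc/\rho^n$. With Gaussian noise of variance $\sigma^2$, locating $x(\rho)$ to constant accuracy therefore takes on the order of $\sigma^2\rho^{-2n}$ samples.

We show that the dimension can nevertheless be removed from the exponent. For $t\ge1$, define

$$A_n(t)=\exp\Big\{C_0\Big(\nu+\sqrt{\nu\ln t}\Big)\Big\},\qquad \nu=n^3\ln(2n), \tag{4.1}$$

where $C_0$ is a sufficiently large absolute constant. For fixed $n$, we have $A_n(t)=t^{o(1)}$ as $t\to\infty$.

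**Theorem 4.1** *Let $\mathcal Y\subset\mathbb R^n$ be a box with sides of length at most $D$. Let $F$ be an $L$-Lipschitz $P_0$-function on $\mathcal Y$, with $L$ known. Let $0<\varepsilon\le LD$ and put $A=A_n(LD/\varepsilon)$.*

*(a) There is a deterministic method that finds an $\varepsilon$-solution from at most $A$ evaluations of $F$, each subject to an arbitrary error of norm at most $\varepsilon/A$.*

*(b) Suppose that each component of $f(x,\xi)$ has variance at most a known $\sigma^2$ for every $x\in\mathcal Y$. For any $\delta\in(0,1)$, there is a method that finds an $\varepsilon$-solution with probability at least $1-\delta$ and uses at most*

$$A\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\ln\frac2\delta$$

*samples.*

We explain the idea before giving the proof. With exact values, one would fix $x_n$, solve for the other coordinates, and use the sign of $F_n$ to bisect. With inexact values this is unreliable, because an approximate solution of a slice may be far from an exact one and may give the wrong sign.

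We therefore keep a set $W$ of candidate pairs $(x,v)$, where $v$ is a possible value of the function at $x$. We solve slices after adding a small increasing staircase in each coordinate. The sign can then mislead us only about points that lie within a few stairs of the computed point in some coordinate. We place the stairs at the quantiles of the candidates that are consistent with the staircase itself, so these points carry little volume. If the consistent candidates are numerous, we can remove many of them. If they are few, we keep the staircase and discard all other candidates, at the price of a factor $O(n)$ in accuracy.

It is convenient to work with equations. Write $[t]_u=\max(-u,\min(t,u))$.

**Definition 4.1** *A function $\Phi:[0,1]^\ell\to\mathbb R^\ell$ is $(L,\varepsilon)$-admissible if it is an $L$-Lipschitz $P_0$-function and, for every $i$,*

$$\Phi_i(x)\le-\varepsilon\ \text{ when }x_i=0,\qquad \Phi_i(x)\ge\varepsilon\ \text{ when }x_i=1 .$$

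Admissibility implies $L\ge2\varepsilon$. For a continuous function $G:[0,1]^\ell\to\mathbb R^\ell$ and $r>0$, define the tube

$$T(G,r)=\{(x,v)\in[0,1]^\ell\times\mathbb R^\ell:\ \|v+G(x)\|\le r\}.$$

Volume always means Lebesgue measure in $\mathbb R^{2\ell}$. Fix

$$K=40n,\qquad \theta=K^{-3n-b}, \tag{4.2}$$

where $b>0$ will be chosen later. The same $K$ and $\theta$ are used at every level of the recursion.

**Procedure ROOT$(\Phi,L,\varepsilon)$.** The input is an $(L,\varepsilon)$-admissible function in dimension $\ell\le n$. If $\ell=0$, return the empty vector.

*Step 0.* Set $G=0$, $r=\varepsilon/4$, $W=T(0,r)$ and $d=0$.

*Step 1 (balance).* Put $u=r/K$ and $h=u/L$. For an array $z=(z_{ij})\in[0,1]^{\ell\times(K-1)}$, define

$$g_i^z(x_i)=\sum_{j=1}^{K-1}\big[L(x_i-z_{ij})\big]_u,\qquad W^z=W\cap T(G+g^z,u).$$

Choose $z$ such that, for all $i$ and $j$,

$$\operatorname{vol}\{(x,v)\in W^z:x_i\le z_{ij}\}=\frac jK\operatorname{vol}W^z. \tag{4.3}$$

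Put $H=G+g^z$.

*Step 2 (zoom).* If $\operatorname{vol}W^z\le\theta\operatorname{vol}W$, replace $(G,r,W,d)$ by $(H,u,W^z,d+1)$ and go to Step 1.

*Step 3 (probe).* Set $p_\ell=z_{\ell,K/2}$. Let $\Phi'$ consist of the first $\ell-1$ components of $\Phi+H$, with the last variable fixed at $p_\ell$. Compute

$$(p_1,\dots,p_{\ell-1})=\mathrm{ROOT}(\Phi',K^{d+1}L,u).$$

Obtain an estimate $\hat\phi$ of $\Phi_\ell(p)$ with error at most $\varepsilon/8$. If $|\hat\phi|\le7\varepsilon/8$, return $p$.

*Step 4 (cut).* Let $s$ be the sign of $\hat\phi$. Let $Z$ be the set of $(x,v)\in W^z$ such that $s(x_\ell-p_\ell)\ge0$ and, for every $i<\ell$,

$$|x_i-p_i|\le h\qquad\text{or}\qquad |g_i^z(x_i)-g_i^z(p_i)|>4u. \tag{4.4}$$

Replace $W$ by $W\setminus Z$ and go to Step 1.

We analyze the procedure in four lemmas, assuming that every estimate has the stated accuracy. The analysis is by induction on $\ell$. Thus we may assume that the recursive call in Step 3, on an admissible input, returns a point with

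$$|\Phi_i(p)+H_i(p_i)|\le u,\qquad i<\ell. \tag{4.5}$$

**Lemma 4.1** *The procedure is well defined, and the following statements hold throughout.*

*(a) Each $G_i$ and $H_i$ is a nondecreasing function of $x_i$ alone. For every $x$,*

$$\|H(x)\|+u\le\|G(x)\|+r\le\varepsilon/4.$$

*Also $T(H,u)\subseteq T(G,r)$.*

*(b) $\Phi+G$ is $K^dL$-Lipschitz, and $\Phi'$ is $(K^{d+1}L,u)$-admissible.*

*(c) Any returned point satisfies $\|\Phi(p)\|\le\varepsilon$.*

**Proof.** The set $W$ is always bounded and Borel. Consider the left side of (4.3) minus the right side. This difference is continuous in $z$, because the fibers of $T(G+g^z,u)$ over $x$ are cubes whose centers are Lipschitz in $z$, uniformly in $x$. It is nonpositive when $z_{ij}=0$ and nonnegative when $z_{ij}=1$. By Lemma 2.3, a solution of (4.3) exists.

Each $g_i^z$ is nondecreasing and $(K-1)L$-Lipschitz, and $|g_i^z|\le(K-1)u=r-u$. This gives (a) and the Lipschitz bounds in (b), by induction on the number of zooms. The function $\Phi'$ is $P_0$ by Remark 2.1. Its boundary conditions hold because $\varepsilon-\|H(x)\|\ge u$.

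By (4.5) and (a), $|\Phi_i(p)|\le\varepsilon/4$ for $i<\ell$. The test in Step 3 gives $|\Phi_\ell(p)|\le\varepsilon$. This proves (c). ∎

The next lemma says that a cut never removes a pair close to the graph of $\Phi$.

**Lemma 4.2** *At every visit to Step 1,*

$$W\supseteq\{(x,v)\in T(G,r):\ \|v-\Phi(x)\|\le r/K\}. \tag{4.6}$$

**Proof.** The inclusion holds initially. A zoom preserves it, because $T(H,u)\subseteq T(G,r)$ and $r$ decreases. It remains to show that no $(x,v)\in Z$ has $\|v-\Phi(x)\|\le u$.

Suppose that such a pair exists. Since $(x,v)\in T(H,u)$,

$$\|\Phi(x)+H(x)\|\le2u. \tag{4.7}$$

By Lemma 4.1(a), $\|\Phi(x)\|\le\varepsilon/4+u$. Since Step 4 was reached, $s\Phi_\ell(p)>3\varepsilon/4$. Therefore

$$s(\Phi_\ell(p)-\Phi_\ell(x))>\varepsilon/2-u>u=Lh. \tag{4.8}$$

In particular, $\|x-p\|>h$. By Lemma 2.1, there is an index $i$ such that, with $t$ the sign of $x_i-p_i$,

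$$|x_i-p_i|>h,\qquad t(\Phi_i(x)-\Phi_i(p))\ge-u. \tag{4.9}$$

If $i=\ell$, then $t=s$, and (4.9) contradicts (4.8). So $i<\ell$. By (4.5), (4.7) and (4.9),

$$t\big(H_i(x_i)-H_i(p_i)\big)\le2u+u+u=4u .$$

Both $G_i$ and $g_i^z$ are nondecreasing, so $|g_i^z(x_i)-g_i^z(p_i)|\le4u$. Thus both alternatives in (4.4) fail, a contradiction. ∎

**Lemma 4.3** *In Step 4, $\operatorname{vol}Z\ge\frac14\operatorname{vol}W^z\ge\frac\theta4\operatorname{vol}W$.*

**Proof.** The test in Step 2 has failed, so $\operatorname{vol}W^z>\theta\operatorname{vol}W\ge0$. Let $\mathbb P_z$ be the uniform distribution on $W^z$. Its marginals have no atoms. By (4.3), the points $z_{i1}<\dots<z_{i,K-1}$ divide $[0,1]$ into $K$ intervals, each of probability $1/K$ for $x_i$. In particular,

$$\mathbb P_z\{s(x_\ell-p_\ell)\ge0\}=\tfrac12.$$

Fix $i<\ell$. To the right of $p_i$, condition (4.4) fails exactly on the interval

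$$E=\{t\in[0,1]:\ t>p_i+h,\ \ g_i^z(t)-g_i^z(p_i)\le4u\}.$$

Suppose that $E$ contains five of the points $z_{ij}$, and let $t$ be the largest of the five. Each of the five corresponding terms of $g_i^z$ equals $-u$ at $p_i$ and is nonnegative at $t$. The other terms are nondecreasing. So $g_i^z(t)-g_i^z(p_i)\ge5u$, which contradicts $t\in E$.

Hence $E$ contains at most four of these points, and $\mathbb P_z\{x_i\in E\}\le5/K$. The same bound holds to the left of $p_i$. Therefore

$$\mathbb P_z(Z)\ge\frac12-\frac{10(\ell-1)}K\ge\frac14. \qquad\blacksquare$$

**Lemma 4.4** *Put $\lambda=\log_K(L/\varepsilon)+3$. The procedure terminates. Excluding those made in recursive calls, the numbers $d$ of zooms and $c$ of cuts satisfy*

$$d\le\frac{n\lambda}{b},\qquad c\le\frac{4n\lambda\ln K}{\theta}. \tag{4.10}$$

**Proof.** Consider a visit to Step 1 after $d$ zooms and $c$ cuts. Then $u=\varepsilon/(4K^{d+1})$. By Lemmas 4.1(a) and 2.3, $\Phi+G$ has a zero $x^*$. Take any $x\in[0,1]^\ell$ and $v$ with

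$$\|x-x^*\|\le\frac{u}{K^dL},\qquad \|v-\Phi(x)\|\le u.$$

By Lemma 4.1(b), $\|v+G(x)\|\le2u\le r$. So $(x,v)\in W$ by (4.6). Since $u/(K^dL)\le1/2$, it follows that

$$\operatorname{vol}W\ge\Big(\frac{2u^2}{K^dL}\Big)^\ell.$$

The initial volume is $(\varepsilon/2)^\ell$. A zoom multiplies the volume by at most $\theta$. By Lemma 4.3, a cut multiplies it by at most $1-\theta/4$. Hence

$$\theta^d(1-\theta/4)^c\ge\Big(\frac{\varepsilon}{4K^{3d+2}L}\Big)^\ell\ge K^{-n(3d+\lambda)}.$$

By (4.2), this becomes $K^{-bd}(1-\theta/4)^c\ge K^{-n\lambda}$, which implies (4.10). Every visit to Step 1 leads to a zoom, a cut or a return, so the procedure terminates. ∎

The parameter $b$ trades the number of cuts against the accuracy lost in zooms. We now balance the two.

**Proof of Theorem 4.1.** Coordinates with a side of length zero can be deleted. Translate and rescale the remaining variables, but not the values of $F$. This preserves the $P_0$ property and the notion of an $\varepsilon$-solution. So we may assume that $\mathcal Y=[0,1]^n$ and $D=1$, with $LD$ renamed as $L$.

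*Reduction to an equation.* For $y\in[0,1]^n$, put $w=3y-(1,\dots,1)$ and $x=\Pi_{\mathcal Y}[w]$. Define

$$\Phi_i(y)=[F_i(x)]_{2\varepsilon}+3\varepsilon(w_i-x_i).$$

This function is $12L$-Lipschitz, since $\varepsilon\le L$. It satisfies the boundary conditions of Definition 4.1.

It is also $P_0$. Take $y\ne y'$, with corresponding points $x,x'$. If $x\ne x'$, use the index supplied by the $P_0$ property of $F$. If $x=x'$, use any index with $y_i\ne y_i'$. Thus $\Phi$ is $(12L,\varepsilon)$-admissible.

Suppose that $\|\Phi(y)\|\le\varepsilon$. If $x_i>0$, then $w_i\ge x_i$, so $F_i(x)\le\varepsilon$. Similarly, $x_i<1$ implies $F_i(x)\ge-\varepsilon$. So $x$ is an $\varepsilon$-solution, and it suffices to run $\mathrm{ROOT}(\Phi,12L,\varepsilon)$. Any estimate required at any level of the recursion is obtained, with no larger error, from one evaluation of $F$ and known quantities.

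*Choice of $b$.* Put

$$\lambda_0=\log_K(12L/\varepsilon)+3,\qquad \Lambda=2(\lambda_0+3n),\qquad b=4n^2+\sqrt{n\Lambda}.$$

Consider a call with parameter $\lambda$, as in Lemma 4.4. After $d$ zooms, its recursive calls have Lipschitz constant larger by a factor $K^{d+1}$ and tolerance smaller by a factor $4K^{d+1}\le K^{d+2}$. Their parameter is therefore at most $\lambda+2d+3$. By (4.10) and induction on the depth $j\le n$, every call at depth $j$ has

$$\lambda\le\lambda_0+j\Big(\frac{2n\Lambda}{b}+3\Big)\le\lambda_0+3n+\frac\Lambda2=\Lambda .$$

Consequently every call has $d\le\sqrt{n\Lambda}$ and makes at most

$$P=1+4n\Lambda K^{3n+b}\ln K$$

probes. The total number of evaluations is at most $Q=nP^n$. It suffices that each have error at most

$$\eta=\frac\varepsilon8K^{-n(\sqrt{n\Lambda}+2)}.$$

Both $\ln Q$ and $\ln(\varepsilon/\eta)$ are

$$O\big((n^3+n^{3/2}\sqrt\Lambda)\ln K\big)=O\Big(\nu+\sqrt{\nu\ln(L/\varepsilon)}\Big),$$

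with absolute constants. This proves (a).

*Sampling.* For (b), estimate each required component of $F$ by the median of $q=\lceil8\ln(Q/\delta)\rceil$ independent averages, each of $1+\lceil4\sigma^2/\eta^2\rceil$ new samples. By Chebyshev's inequality, one average has error above $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}\le\delta/Q$, conditionally on the past.

Stop with an arbitrary output if a bound in (4.10) is ever exceeded. The method then requests at most $Q$ estimates. It branches on only three outcomes of each estimate, so it is a finite decision tree and no question of measurability arises. With probability at least $1-\delta$, all estimates are accurate and the output is an $\varepsilon$-solution.

The number of samples is $O\big(Q(1+\sigma^2/\eta^2)\ln(Q/\delta)\big)$. This is within the stated bound when $C_0$ is large enough. ∎

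**Remark 4.1** Theorem 4.1 counts evaluations and samples only. Step 1 uses no samples. It solves a piecewise polynomial system in fewer than $40n^2$ unknowns, and we make no claim about its arithmetic cost. Because of the constant in (4.1), the theorem is of interest for fixed $n$ and small $\varepsilon$.

The following lower bound shows that the exponent 2 is optimal and that the factor $A$ cannot be replaced by a constant. It is the noisy binary search bound of Karp and Kleinberg [20], adapted to the present setting. The short proof is in the appendix.

**Theorem 4.2** *Let $\sigma>0$ and $0<\varepsilon\le L/64$. Suppose that a method uses at most $N$ samples and finds an $\varepsilon$-solution with probability at least $3/4$ for every problem on $[0,1]^n$ covered by Theorem 4.1(b). Then*

$$N\ge\frac{\sigma^2}{4\varepsilon^2}\ln\Big\lfloor\frac{L}{4\varepsilon}\Big\rfloor .$$

## 5 Stochastic Nonlinear Complementarity Problems and Uniform $P$-Functions

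Theorem 3.1 applies directly to SNCP. We now extend Theorem 4.1 to SNCP and to other product sets. Throughout this section, each sampled component has variance at most a known $\sigma^2$.

**Corollary 5.1** *Suppose that $\mathcal S$ is nonempty and contained in $\{x:\|x\|<R\}$, with $R$ known. Assume one of the following, with $L\ge1$ known.*

*(a) $\mathcal Y=\mathbb R^n_+$, and $F$ is an $L$-Lipschitz $P_0$-function on $\mathcal Y$.*

*(b) $\mathcal Y$ is a product of closed convex sets, and $F$ is an $L$-Lipschitz $P_0$-function on $\mathbb R^n$ for the corresponding partition. It can be sampled outside $\mathcal Y$, and a bound $M$ on $|F|$ over $B=[-R-1,R+1]^n$ is known.*

*Then there is $\varepsilon_0>0$, depending on the problem, with the following property. For $\varepsilon\le\varepsilon_0$, an $\varepsilon$-solution can be found with probability at least $1-\delta$ from*

$$\varepsilon^{-2}\exp\Big(O\big(\sqrt{\ln(1/\varepsilon)}\big)\Big)\ln(2/\delta)$$

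*samples. The implied constant depends only on $n,L,R,\sigma$ and, in case (b), $M$.*

**Proof.** As $\varepsilon\to0$, the $\varepsilon$-solutions of $\mathrm{VI}(\mathcal Y_R,F)$ accumulate only at solutions of that problem. By Proposition 2.1(b), these are the points of $\mathcal S$. For small $\varepsilon$, the $\varepsilon$-solutions therefore have norm less than $R$, so they are also $\varepsilon$-solutions on $\mathcal Y$. In case (a), $\mathcal Y_R$ is a box, and Theorem 4.1 applies.

In case (b), let $\varepsilon\le1$, and put

$$\tau=2(M+1)L/\varepsilon,\qquad \tilde F(x)=F(x)+\tau\big(x-\Pi_{\mathcal Y_R}[x]\big).$$

By Remark 2.1(c) and (a), $\tilde F$ is $P_0$ for the partition into single coordinates. Its Lipschitz constant in the maximum norm is at most $\sqrt n(L+\tau)$. Apply Theorem 4.1 to $\mathrm{VI}(B,\tilde F)$ with tolerance $\varepsilon/(2\sqrt n)$. The argument of $A_n$ is $O(\varepsilon^{-2})$, so the number of samples is as claimed.

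Let $x$ be the output and $y=\Pi_{\mathcal Y_R}[x]$. On the event of success,

$$F(x)+\tau(x-y)+v=e,$$

where $|e|\le\varepsilon/2$ and $v$ is normal to $B$ at $x$. Since $y\in B$, we have $v^T(x-y)\ge0$. Hence $\tau|x-y|\le M+1$, that is, $|x-y|\le\varepsilon/(2L)<1$.

It follows that $x$ is interior to $B$, so $v=0$ and $\|F(y)+\tau(x-y)\|\le\varepsilon$. The vector $\tau(x-y)$ is normal to $\mathcal Y_R$ at $y$. Thus $y$ is an $\varepsilon$-solution on $\mathcal Y_R$. ∎

For uniform $P$-functions, the subpolynomial factor depends on the condition number and not on the accuracy.

**Corollary 5.2** *Let $\mathcal Y$ be a box with sides at most $D$. Let $F$ be an $L$-Lipschitz uniform $P$-function with modulus $\mu\le L$, both constants being known, and let $x^*$ be the solution. For $0<t\le D$, a point within distance $t$ of $x^*$ can be found with probability at least $1-\delta$ from*

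$$O\Big(A_n(4L/\mu)\Big(\frac{\sigma^2}{\mu^2t^2}+\ln^2\frac{2D}{t}\Big)\ln\frac2\delta\Big)$$

*samples.*

**Proof.** Let $x$ be an $\varepsilon$-solution on a sub-box that contains $x^*$. Then $(x_i-x_i^*)(F_i(x)-F_i(x^*))\le\varepsilon|x_i-x_i^*|$ for all $i$. Hence $\|x-x^*\|\le\varepsilon/\mu$.

Put $D_j=2^{1-j}D$, and let $J$ be the first index with $D_J\le4t$. At stage $j\le J$ we have a box with sides at most $D_j$, starting with $\mathcal Y$. Apply Theorem 4.1 on this box with tolerance $\mu D_j/4$ and failure probability $2^{j-J-1}\delta$. Then intersect the box with the ball of radius $D_j/4$ about the output.

With probability at least $1-\delta$, every box contains $x^*$ and the last output is within $t$ of $x^*$. Stage $j$ uses at most

$$A_n(4L/\mu)\Big(1+\frac{16\sigma^2}{\mu^2D_j^2}\Big)\ln\frac{2^{J-j+2}}{\delta}$$

samples. Summing, and using $D_J\ge t$, gives the result. ∎

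## 6 Sample Applications

The following problems are $P_0$ but need not be monotone.

**Example 6.1 Newsvendor Competition [16, 25].** Vendor $i$ has price $p_i$, unit cost $c_i>0$ and nonnegative random demand $D_i$, and it stocks $q_i\ge0$. A fraction $o_{ij}\ge0$ of the unmet demand of vendor $j$ moves to vendor $i$, where $o_{jj}=0$ and $\sum_io_{ij}\le1$. Suppose that each $D_i$ has a uniformly bounded density conditional on the other demands. The Nash equilibria solve SNCP for the Lipschitz function

$$F_i(q)=c_i-p_i\,\mathbb P\Big\{D_i+\sum_jo_{ij}\max(D_j-q_j,0)>q_i\Big\}.$$

Replacing the probability by the indicator of a stock-out gives a bounded unbiased sample.

To see that $F$ is $P_0$, let $d=q-q'\ne0$. Some $i$ has $d_i\ne0$ and $|d_i|\ge\sum_jo_{ij}|d_j|$. Otherwise, summing over the support of $d$ would give $\sum_i|d_i|<\sum_j|d_j|$. Suppose that $d_i>0$, the other case being symmetric. For every realization of demand, a stock-out of vendor $i$ at $q$ implies one at $q'$. Hence $F_i(q)\ge F_i(q')$.

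Also $F_i(q)>0$ once $q_i$ is large, uniformly in the other stocks. So the solution set is nonempty and bounded. Theorem 3.1 therefore applies, and so does Corollary 5.1 when the required bounds are known. Neither needs a positive lower bound on the densities or any relation between the prices.

**Example 6.2 Games on Acyclic Networks.** Suppose that each player minimizes an expected cost that is smooth and convex in its own strategy. Suppose also that the marginal cost of a player depends only on its own strategy and on those of players upstream in a directed acyclic graph. Given two distinct profiles, take a player whose strategy differs but whose upstream players' strategies do not. Convexity gives the inequality in Definition 2.1 for this player. The interactions may be arbitrarily strong, and neither method needs to know the graph.

**Example 6.3 Games with Unknown Payoff Scales.** Suppose that $(w_1F_1,\dots,w_mF_m)$ is monotone for some unknown positive weights $w_i$. Then $F$ is $P_0$. If $F$ is Lipschitz, Theorem 3.1 applies under its noise and solvability assumptions. On a bounded box, the bound of Theorem 4.1 depends on the Lipschitz constant and noise level of $F$ but not on the weights.

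## 7 Conclusions

Both questions in the introduction have been answered for Lipschitz $P_0$-functions. A projection method with one sample per iteration converges almost surely whenever the solution set is nonempty and bounded. On a bounded box of fixed dimension, the optimal sample exponent is 2, as it is for monotone problems.

Three questions remain open. First, the factor $A_n$ in Theorem 4.1 grows faster than any power of $\ln(L/\varepsilon)$, whereas the lower bound has a single logarithm. Second, we have not determined the best dependence on $n$. Third, the cutting method is designed to establish a complexity bound and not for computation. We do not know whether a scheme as simple as (3.1) can attain the exponent 2.

## 8 Appendix

**Proof of Proposition 2.1.** *Part (a).* Let $x\neq y$ solve the problems with shifts $v$ and $v'$, respectively. Arrange the numbers $|x_i-y_i|$ as $d_1\ge\dots\ge d_m$, and put $d_{m+1}=0$. Let $\tau=\rho/(2L)$, and let $j$ be the first index with $d_{j+1}\le\tau d_j$. Then $d_j\ge\tau^{m-1}\|x-y\|$.

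Apply Lemma 2.1 with $h=\tau d_j$. The resulting block $i$ has $|x_i-y_i|>d_{j+1}$, and hence $|x_i-y_i|\ge d_j$. Therefore

$$(x_i-y_i)^T(F_i(x)-F_i(y))\ge-\frac\rho2|x_i-y_i|^2.$$

Adding the two variational inequalities for this block gives

$$(x_i-y_i)^T(F_i(x)-F_i(y))+\rho|x_i-y_i|^2\le|x_i-y_i|\,\|v-v'\|.$$

So $|x_i-y_i|\le(2/\rho)\|v-v'\|$, and

$$\|x-y\|\le\frac2\rho\,\tau^{1-m}\|v-v'\|=\frac\kappa L\|v-v'\|.$$

This proves the Lipschitz estimate and uniqueness.

For existence, fix $y\in\mathcal Y$ and restrict the problem to $\{x\in\mathcal Y:\|x-y\|\le R\}$. This is a product of compact convex sets, so a solution $x$ exists by Brouwer's theorem. The point $y$ solves the restricted problem with shift $v'=-F(y)-\rho y$. Hence

$$\|x-y\|\le(\kappa/L)\|v+F(y)+\rho y\|,$$

whatever the value of $R$. For large $R$ the added constraint is inactive, so $x$ solves the problem on $\mathcal Y$. Taking $v=0$ gives the bound on $\|x(\rho)\|$.

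*Part (b).* A solution on $\mathcal Y_R$ with norm less than $R$ belongs to $\mathcal S$. Suppose that there is a solution $y$ on $\mathcal Y_R$ with $\|y\|=R$. Choose $x^*\in\mathcal S$. Since $\mathcal S$ is compact, we can choose $R'$ with $\max_{x\in\mathcal S}\|x\|<R'<R$.

For $w$ on the segment from $x^*$ to $y$, let $J_\rho(w)$ solve $\mathrm{VI}(\mathcal Y_R,F+\rho I-\rho w)$. By (a), $J_\rho$ is continuous, with $J_\rho(x^*)=x^*$ and $J_\rho(y)=y$. So $\|J_\rho(w_\rho)\|=R'$ for some $w_\rho$. As $\rho\to0$, any accumulation point of $J_\rho(w_\rho)$ solves $\mathrm{VI}(\mathcal Y_R,F)$ and has norm $R'<R$. It therefore belongs to $\mathcal S$, contrary to the choice of $R'$. Thus the solution set on $\mathcal Y_R$ is $\mathcal S$.

It follows that the solutions of $\mathrm{VI}(\mathcal Y_R,F+\rho I)$ approach $\mathcal S$ as $\rho\to0$. For small $\rho$ they have norm less than $R$, and so they coincide with $x(\rho)$. ∎

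**Proof of Theorem 4.2.** Put $J=\lfloor L/(4\varepsilon)\rfloor\ge16$ and $t_j=(j-\frac12)/J$ for $j=1,\dots,J$. Define

$$F^j(x)=\big([L(x_1-t_j)]_{2\varepsilon},\,0,\dots,0\big).$$

These functions are monotone and $L$-Lipschitz. An $\varepsilon$-solution for $F^j$ must satisfy $|x_1-t_j|\le\varepsilon/L$, so it determines $j$.

Let the first component of each sample carry independent Gaussian noise of variance $\sigma^2$. We may assume that the method takes exactly $N$ samples. Let $P_j$ be the law of its observations under $F^j$, and let $P_0$ be the law under the zero function. Since $|F^j|\le2\varepsilon$, the chain rule for relative entropy gives

$$\mathrm{KL}(P_j\,\|\,P_0)\le2N\varepsilon^2/\sigma^2.$$

For $j$ chosen uniformly, the mutual information between $j$ and the observations is at most the same quantity. Fano's inequality yields

$$\frac34\le\frac{2N\varepsilon^2/\sigma^2+\ln2}{\ln J}.$$

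Since $\ln2\le\frac14\ln J$, we conclude that $N\ge\sigma^2\ln J/(4\varepsilon^2)$. ∎
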